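# A tight conditional lower bound for approximate KKT points of box-constrained quadratic programs

Claude

*Autonomous unpublished manuscript*

The trust-region-free predictor step of Gould and Robinson (2012, *IMA J. Numer. Anal.*, **32**, 580–601) solves a strictly convex quadratic program, and its length measures criticality. On a nonconvex quadratic program over the unit cube, with data bounded by one, predictor steps alone reduce this length to $\varepsilon$ in $O(n\varepsilon^{-2})$ iterations. We ask whether any use of second derivatives can lower the exponent. We give a polynomial-time reduction that turns a verifiable sequential computation of $T$ steps into such a quadratic program. The required tolerance is $T^{-1/2}$, up to a factor polynomial in the description of the computation. Ignoring factors polynomial in the input length, an algorithm with running time $\varepsilon^{-a}$ would therefore finish every such computation in time $T^{a/2}$. Under the hypothesis that these computations admit no polynomial shortcut, which is true in the black-box model and underlies continuous verifiable delay functions, the exponent 2 is optimal among all algorithms. Under the same hypothesis, the optimal exponent for dual tolerance $\varepsilon$ and complementarity tolerance $\varepsilon^\kappa$ is $\min(2,\kappa)$.

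*Keywords:* nonconvex quadratic programming; sequential quadratic programming; bound constraints; worst-case complexity; fine-grained reductions.

## 1. Introduction

Gould & Robinson (2010a,b, 2012) minimize $f(x)$ subject to $c(x)\ge0$ by way of the penalty function $f(x)+\sigma\|\min(0,c(x))\|_1$. Their sequential quadratic programming (SQP) method first computes a *predictor* step $s^{\rm P}$, which in the 2012 paper solves

$$\underset{s\in\mathbb R^n}{\text{minimize}}\quad f(x)+\nabla f(x)^{\rm T}s+\tfrac12s^{\rm T}Bs+\sigma\|\min(0,c(x)+c'(x)s)\|_1 \tag{1.1}$$

for a positive-definite matrix $B$. The decrease $\chi(x,B)$ obtained in (1.1) is a criticality measure. An *accelerator* step then brings in exact second derivatives, and gives superlinear convergence near a regular solution. The attraction of this design is that it can be run without solving any indefinite quadratic program with inequality constraints. It is natural to ask whether an accelerator of this kind can also improve the worst-case cost of the whole run.

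Without constraints, second derivatives do help. Steepest descent may need about $\varepsilon^{-2}$ iterations to reduce the gradient to $\varepsilon$ (Cartis *et al.*, 2010), while cubic regularization needs $O(\varepsilon^{-3/2})$ tractable subproblems (Nesterov & Polyak, 2006). With bounds or convex constraints, the exponent $3/2$ is known in two senses. It bounds the number of evaluations when nonconvex constrained subproblems are not charged for (Cartis *et al.*, 2012; Birgin & Martínez, 2018). It also bounds the number of tractable subproblems when complementarity is relaxed through a scaled optimality condition (Haeser *et al.*, 2019; O'Neill & Wright, 2021; Xie & Wright, 2024). Neither sense gives a running time better than $\varepsilon^{-2}$ for making the predictor step shorter than $\varepsilon$.

We show that the obstruction is already present in the problem

$$\underset{x\in[0,1]^n}{\text{minimize}}\quad f(x)=g^{\rm T}x+\tfrac12x^{\rm T}Hx,\qquad H=H^{\rm T},\quad\|H\|_\infty\le1,\quad\|g\|_\infty\le1, \tag{QP}$$

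with rational data. If $x$ is feasible, $B=I$ and $\sigma\ge2$, then the predictor step is

$$s^{\rm P}(x)=P\big(x-\nabla f(x)\big)-x,$$

where $P$ projects onto the cube. We call a feasible $x$ *$\varepsilon$-critical* if $\|s^{\rm P}(x)\|_\infty\le\varepsilon$. Strong convexity of (1.1) and $\|H\|_2\le1$ give

$$f(x)-f(x+s^{\rm P})\ge\chi(x,I)\ge\tfrac12\|s^{\rm P}\|_2^2. \tag{1.2}$$

Since $|f|\le3n/2$ on the cube, at most $3n\varepsilon^{-2}$ predictor steps from the origin lead to an $\varepsilon$-critical point.

No oracle argument can match this bound, because one evaluation of $\nabla f$ and $\nabla^2f$ reveals the whole problem. Some complexity hypothesis is also needed, because an exact Karush–Kuhn–Tucker (KKT) point could be found in polynomial time if P = NP. The closest earlier result is that of Fearnley *et al.* (2024), who prove that computing an exact KKT point of (QP) is complete for the class CLS. That is evidence against a running time polynomial in $\log(1/\varepsilon)$, but it does not determine the exponent of $1/\varepsilon$.

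Our main result, Theorem 3.6, is an unconditional reduction. It encodes a computation of $T$ steps, whose intermediate states can be verified, as an instance of (QP) with tolerance about $T^{-1/2}$. The dimension is polynomial in $\log T$ and in the size of the circuits that perform and verify a step. A running time of $\varepsilon^{-3/2}$, for example, would allow every such computation to be finished in about $T^{3/4}$ operations. If no polynomial shortcut exists (Hypothesis 2.2), then the exponent 2 attained by predictor steps cannot be improved by any algorithm. All lower bounds in this paper concern the worst case and disregard factors polynomial in the input length.

Section 2 states the hypothesis and constructs the quadratic program. Section 3 analyses its approximate KKT points and proves the lower bound. Section 4 determines the exponent when complementarity has its own tolerance, and Section 5 compares the proof with earlier work.

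### 1.1 *Notation*

We write $[u]^+=\max(0,u)$ and let $e$ be the vector of ones. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The truth values are $+1$ and $-1$, and Boolean circuits use AND, OR and NOT. A point of a box is *$\varepsilon$-stationary* for a function $Q$ if $\partial_iQ\le\varepsilon$ for each variable that is not at its lower bound, and $\partial_iQ\ge-\varepsilon$ for each variable that is not at its upper bound. Running times count bit operations, and randomized algorithms must succeed with probability at least $2/3$.

## 2. Construction

We first define the problem to be encoded.

DEFINITION 2.1 (Problem LINE). An instance consists of integers $k,\ell\ge1$, a label $v_0\in\{\pm1\}^\ell$ and two Boolean circuits. The successor $S$ maps labels to labels. The verifier $V$ takes a label $v$ and a $(k+1)$-bit integer $t$, and if its output is true we say that $v$ is *accepted at $t$*. The label $v_0$ is accepted at $0$. With $T=2^k$, the task is to find one of the following:

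- (a) a label accepted at $T$;
- (b) a label $v$ accepted at some $t<T$ such that $S(v)$ is not accepted at $t+1$;
- (c) two different labels accepted at the same $t\le T$.

The *size* of the instance is $k+\ell$ plus the number of gates in $S$ and $V$.

Applying $S$ at most $T$ times solves LINE. If $V$ accepts only $S^t(v_0)$ at $t$, then the only answer is $S^T(v_0)$. This case is the sink-of-verifiable-line problem (Abbot *et al.*, 2004; Bitansky *et al.*, 2015). Versions that admit failures of the verifier as answers appear in Choudhuri *et al.* (2019) and Fearnley *et al.* (2020).

HYPOTHESIS 2.2 There is no $\delta>0$ for which a randomized algorithm solves LINE in time $T^{1-\delta}\,\mathrm{size}^{O(1)}$.

Two observations support the hypothesis, although neither is used in our proofs. First, it holds when $S$ and $V$ are black boxes. If the labels on the line are distinct random strings and $S$ fixes all other strings, then an algorithm making fewer than $T$ queries must guess an unseen label. It does so with probability at most $T^2/(2^\ell-2T)$.

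Second, a continuous verifiable delay function consists of a map whose $T$th iterate cannot be computed in much fewer than $T$ steps, together with a fast verifier that cannot feasibly be made to accept a wrong iterate. An algorithm violating Hypothesis 2.2 would break one of these properties when $T$ is a large power of the size. Ephraim *et al.* (2020) construct such functions from the repeated squaring assumption and the soundness of the Fiat–Shamir transformation for constant-round proofs.

We now build a piecewise linear function that rewards progress along the line. A *max-circuit* is an ordered list of nodes. A node is either a *leaf*, which is a constant or an affine function of one variable, or a *gate* $\max(z',z'')$, whose arguments are earlier nodes or their negatives. The output is a node or its negative. Minima and absolute values can be formed in this way.

A Boolean circuit becomes a max-circuit when AND, OR and NOT are read as minimum, maximum and negation. We represent its constants by $\pm K$, with $K$ defined below. Induction over the gates gives the following property.

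> **(B)** If all inputs and constants have absolute value at least $\mu>0$, then so does each output, and its sign is the Boolean output determined by the signs of the inputs.

Set

$$h=7k+3,\qquad K=h+4,\qquad\lambda=1+1/k,\qquad r_j=2^{\lceil j/2\rceil},\qquad R=Kr_k.$$

For each *level* $j=0,\dots,k$ we introduce a register $x_j\in[-R,R]^\ell$, and write

$$\bar x_j=x_j/r_j,\qquad m_j=\min_i|\bar x_{j,i}|.$$

The registers act as the bits of a binary counter. Proceeding from $j=k$ down to $j=0$, define

$$t_j=2^j+\sum_{l>j}\beta_l2^l.$$

Level $j$ is *valid* if $m_j>0$ and $\operatorname{sign}x_j$ is accepted at $t_j$. We set $\beta_j=1$ if it is valid and $m_j>h$, and $\beta_j=0$ otherwise. Level $j$ is *moving* if it is valid and $2\le m_j\le h+2$. A point $x=(x_0,\dots,x_k)$ is interpreted as follows.

ALGORITHM 2.1 (Decoding).

1. Compute $\beta_k,\dots,\beta_0$. If $\beta_k=1$, return $\operatorname{sign}x_k$. [answer (a)]
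2. Set $t=\sum_l\beta_l2^l$. If $t=0$, set $v=v_0$. Otherwise set $v=\operatorname{sign}x_l$ for the least $l$ with $\beta_l=1$.
3. Set $v^+=S(v)$. If $v^+$ is not accepted at $t+1$, return $(v,t)$. [answer (b)]
4. Let $j$ be the least level with $\beta_j=0$, so that $t_j=t+1$. If level $j$ is valid and $\operatorname{sign}x_j\ne v^+$, return these two labels. [answer (c)]
5. Otherwise, report failure.

The label $v$ is accepted at $t$, since $t_l=t$ in step 2. Thus anything that the algorithm returns is a correct answer.

Next we imitate this procedure by max-circuits. For $j=k,\dots,0$, define

$$\begin{aligned}
V_j&=V\big(K\bar x_j;\ b_k,\dots,b_{j+1},K,-K,\dots,-K\big),\\
b_j&=\min\big(V_j,\ K(m_j-h)\big),\\
\gamma_j&=\max\big(-V_j,\ -\lambda(m_j-h+1),\ K(m_j-h-1)\big),\\
\alpha_j&=\min\big(m_j,\ K-1,\ V_j,\ \gamma_{j+1},\dots,\gamma_k\big).
\end{aligned}\tag{2.1}$$

The arguments of $V$ after the semicolon are the bits of the time, most significant first. An expression $a(m_j-a')$ with $a\ge1$ stands for the circuit

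$$\min_i\max\big(a(\bar x_{j,i}-a'),\ a(-\bar x_{j,i}-a')\big). \tag{2.2}$$

The signal $b_j$ represents $\beta_j$, and $\alpha_j$ measures the progress of register $j$. The signal $\gamma_j$ switches off the lower levels while $\beta_j$ changes. To represent $v$ and $v^+$, we define, componentwise,

$$\begin{gathered}
L_{k+1}=Kv_0,\qquad L_j=\max\big(\min(b_j,K\bar x_j),\ \min(-b_j,L_{j+1})\big),\\
U=\max\big(-4,\min(4,S(L_0))\big).
\end{gathered}\tag{2.3}$$

Finally, let

$$A=3K(k+1)\ell,\qquad E_j=Ar_j+\Big\lceil\lambda\sum_{l<j}E_l\Big\rceil. \tag{2.4}$$

The reward function is the weighted sum $\Phi=\sum WZ$ of the terms in the following table. Each term has its own copy of every node that it uses, and $r_j\alpha_j$ is formed by multiplying all leaves of $\alpha_j$ by $r_j$. The *resolution* $\rho$ is the accuracy with which the term will have to be evaluated.

| Term | Circuit $Z$ | Weight $W$ | $\rho$ |
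|---|---|---|---|
| main, for each $j$ | $\max(r_j\alpha_j,\ r_j)$ | $E_j/r_j$ | $r_j$ |
| seed, for each $j$ | $\max(r_j\alpha_j,\ 1)$ | $2\ell$ | $1$ |
| copy, for each $j,i$ | $\max\big(\min(x_{j,i},U_i),\ \min(-x_{j,i},-U_i)\big)$ | $2$ | $1$ |
| restoring, for each $j,i$ | $-\lvert x_{j,i}\rvert$ | $1$ | $1$ |

The restoring and copy terms write the next label into a register at a small amplitude. The seed term enlarges it. The main term then sets the bit and pays for switching off the lower levels. Level $j$ earns a reward of about $2^j$ over a distance of about $2^{j/2}$, which is the source of the exponent 2.

To bound the weights, put $P_j=\sum_{l\le j}E_l$. By (2.4), $P_j\le(2+1/k)P_{j-1}+2Ar_j$, and so

$$E_j\le P_j\le2\sqrt2A\,(2+1/k)^j\sum_{l\ge0}2^{-l/2}\le16A\,2^j\le16Ar_j^2.$$

Let $N$ be the total number of gates in all terms, and let $\Lambda=\max(N,16A)$. Then $\Lambda$ is polynomial in the size of the instance, and it exceeds $K$, $(k+1)\ell$ and $1000$. Every term satisfies

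$$1\le W\le\Lambda\rho. \tag{2.5}$$

Since $\alpha_j$ involves only the registers $x_l$ with $l\ge j$, every leaf has slope at most $K$ in absolute value. Every leaf is also bounded by $2KR$ on the box.

It remains to replace $\Phi$ by a quadratic. For each gate $z_\nu=\max(z'_\nu,z''_\nu)$ we introduce variables $p_\nu,q_\nu$. We attach an affine function $\hat z$ of $(x,p)$ to each node by leaving the leaves unchanged, respecting negation, and setting

$$\hat z_\nu=\hat z''_\nu+p_\nu,\qquad u_\nu=\hat z'_\nu-\hat z''_\nu.$$

Thus each $\hat z$ is a signed leaf plus a signed sum of distinct components of $p$. With $w=\Lambda^4$, the quadratic program is

$$\begin{aligned}
\underset{x,p,q}{\text{minimize}}\quad&Q=-\sum W\hat Z+\frac w2\sum_\nu\big[(p_\nu-q_\nu-u_\nu)^2+2p_\nu q_\nu\big]\\
\text{subject to}\quad&-R\le x_{j,i}\le R,\qquad0\le p_\nu,q_\nu\le\Lambda^6R.
\end{aligned}\tag{2.6}$$

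The bracket vanishes exactly when $p_\nu=[u_\nu]^+$ and $q_\nu=[-u_\nu]^+$. It is a one-sided version of the truncation gadget of Fearnley *et al.* (2024).

## 3. Stationarity properties

We first check that the signals (2.1) have their intended meaning. Call $b_j$ *sharp* if either $\beta_j=1$ and $b_j\ge K$, or $\beta_j=0$ and $b_j\le-K$.

LEMMA 3.1 Suppose that $b_l$ is sharp for every $l>j$. Then the following hold:

- (i) if $m_j>0$, then $|V_j|\ge K\min(m_j,1)$, and $V_j>0$ exactly when level $j$ is valid;
- (ii) if level $j$ is not moving, then $\gamma_j\ge K$ and $b_j$ is sharp;
- (iii) if level $j$ is moving, then $V_j\ge K$, and if also $\gamma_j>0$ then $b_j$ is sharp.

*Proof.* Part (i) is property (B).

For part (ii) there are three possibilities. If $m_j<2$, then $\gamma_j\ge\lambda(h-3)=K$, $b_j\le-K$ and $\beta_j=0$. If $m_j\ge2$ and the level is not valid, then $V_j\le-K$, which gives the same conclusions. If the level is valid and $m_j>h+2$, then $\gamma_j\ge K$, $b_j\ge K$ and $\beta_j=1$.

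In part (iii), $V_j\ge K$ follows from (i). The inequality $\gamma_j>0$ then forces $|m_j-h|>1$, so $b_j$ is sharp. □

The quadratic program will not reproduce the derivative of $\Phi$ at a gate whose arguments are nearly tied. We therefore allow an arbitrary choice at such gates.

DEFINITION 3.2 A *selection* at $x$ assigns a number $\theta_\nu\in[0,1]$ to each gate. For a gate in a term of resolution $\rho$, we require $\theta_\nu=1$ if $z'_\nu(x)-z''_\nu(x)>\rho/(4N)$, and $\theta_\nu=0$ if $z''_\nu(x)-z'_\nu(x)>\rho/(4N)$. Given a direction $d$, the *formal derivative* $D$ is the ordinary directional derivative on leaves, and

$$D(-z)=-Dz,\qquad Dz_\nu=\theta_\nu Dz'_\nu+(1-\theta_\nu)Dz''_\nu,\qquad D\Phi=\sum W\,DZ.$$

Induction gives $|Dz|\le K\|d\|_\infty$ for every node. A gate gives positive weight only to arguments within $\rho/(4N)$ of its own value, and there are at most $N$ gates. This yields the following rule.

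> **(R)** If $z$ is the maximum or minimum of several arguments, then $Dz$ is a convex combination of the formal derivatives of those arguments whose values are within $\rho/4$ of $z(x)$.

Consider a main or seed term of level $j$, and divide all its nodes by $r_j$. It becomes $\max(\alpha_j,4\tau)$, where $\tau=\rho/(4r_j)\le1/4$, and (R) holds with tolerance $\tau$. Two applications of (R) to (2.2) show that, within this term,

$$D\big[a(m_l-a')\big]\in\operatorname{conv}\Big\{\frac a{r_l}\operatorname{sign}(x_{l,i})\,d_{l,i}\ :\ |\bar x_{l,i}|\le m_l+\tau\Big\}\quad\text{if }m_l>\tau. \tag{3.1}$$

The next lemma shows that no derivative passes through the verifier in these terms.

LEMMA 3.3 Let $Z$ be the main or seed term of level $j$. If $\alpha_j<3\tau$, then $DZ=0$. Otherwise level $j$ is valid, $m_j\ge3\tau$, and $DZ/r_j$ is a convex combination of $0$, $Dm_j$ and the numbers

$$-D\big[\lambda(m_l-h+1)\big],\qquad D\big[K(m_l-h-1)\big]$$

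for moving levels $l>j$. Moreover, if level $j$ is valid, $8\tau\le m_j\le K-2$ and no level above $j$ is moving, then $DZ=r_jDm_j$.

*Proof.* The first claim follows from (R).

Suppose that $\alpha_j\ge3\tau$. Then $m_j\ge3\tau$, $V_j>0$ and $\gamma_l>0$ for all $l>j$. Downward induction with Lemma 3.1 shows that every $b_l$ with $l>j$ is sharp. Hence level $j$ is valid and, since $K\ge14$,

$$V_j\ge K\min(m_j,1)>\min(m_j,K-1)+\tau. \tag{3.2}$$

Thus $V_j$ does not contribute to $D\alpha_j$. If a level $l>j$ is not moving, then $\gamma_l\ge K\ge\alpha_j+1$, so $\gamma_l$ does not contribute either. If it is moving, then $-V_l\le-K$ while $\gamma_l>0$, so $-V_l$ does not contribute to $D\gamma_l$. Only the listed quantities remain.

Under the final assumptions, Lemma 3.1 gives $\gamma_l\ge K$ for all $l>j$, and (3.2) holds again. Therefore $\alpha_j=m_j$, every other argument of $\alpha_j$ exceeds $m_j+\tau$, and $\alpha_j>4\tau+\tau$. Rule (R) completes the proof. □

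We can now show that $\Phi$ has a direction of ascent wherever decoding fails.

LEMMA 3.4 Suppose that Algorithm 2.1 fails at $x\in[-R,R]^{(k+1)\ell}$. Then there is a direction $d$ with $\|d\|_\infty\le1$ such that $x+d$ lies in the box and $D\Phi\ge1$ for every selection at $x$.

*Proof.* For a valid level $j$, let $d^{(j)}$ have components $\operatorname{sign}x_{j,i}$ at those positions of register $j$ where $|\bar x_{j,i}|\le K-1$, and zeros elsewhere. Then $x+d^{(j)}$ lies in the box.

*Case 1: some level is moving.* Let $j$ be the highest such level and take $d=d^{(j)}$. We have $2\le m_j\le K-2$. By Lemma 3.3 and (3.1), both the main and the seed term of level $j$ have $DZ=1$. The main and seed terms of higher levels do not involve $x_j$. Those of a level $l<j$ have $DZ\ge-\lambda r_l/r_j$, again by Lemma 3.3 and (3.1). Each copy term has $|DZ|\le K$, and each restoring term has $|DZ|\le1$. Consequently

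$$\begin{aligned}
D\Phi&\ge\frac{E_j}{r_j}-\frac\lambda{r_j}\sum_{l<j}(E_l+2\ell r_l)-(k+1)\ell(2K+1)\\
&\ge A-4k\ell-(k+1)\ell(2K+1)\ \ge\ 1.
\end{aligned}$$

The second inequality uses (2.4), $\lambda\le2$ and $r_l\le r_j$. The third uses $K\ge14$.

*Case 2: no level is moving.* Let $v$, $v^+$ and $j$ be as in Algorithm 2.1. Because the algorithm fails, $v^+$ is accepted at $t_j$, and

$$\text{level }j\text{ is valid}\quad\Longrightarrow\quad\operatorname{sign}x_j=v^+. \tag{3.3}$$

Every $b_l$ is sharp by Lemma 3.1. By induction in (2.3), the entries of $L_l$ have absolute value at least $K$. They have the signs of $x_l$ when $\beta_l=1$, and those of $L_{l+1}$ when $\beta_l=0$. Hence $\operatorname{sign}L_0=v$, and (B) and (R) give $U=4v^+$ and $DU=0$.

We shall use directions supported on register $j$, with $d_{j,i}\in\{0,v_i^+\}$. For such a direction, Lemma 3.3 shows that the main and seed terms of the other levels have $DZ=0$. Those of level $j$ have $DZ\ge0$, by Lemma 3.3, (3.1) and (3.3). The copy and restoring terms of an unchanged coordinate have $DZ=0$.

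Put $\xi_i=v_i^+x_{j,i}$. The copy term of a changed coordinate is

$$\max\big(\min(\xi_i,4),\ \min(-\xi_i,-4)\big).$$

The argument $-\xi_i$ can contribute to the second minimum only if $\xi_i\ge15/4$, and in that event the second minimum does not contribute to the maximum. So the copy term has $DZ\ge0$, and it has $DZ=1$ if $|\xi_i|\le2$. The restoring term has $DZ\ge-1$, and it has $DZ=1$ if $\xi_i<-2$.

*Subcase 1: $\xi_i\le2$ for some $i$.* Change only this coordinate, which keeps $x+d$ in the box. Its copy and restoring terms together contribute at least $0+1$ if $\xi_i<-2$, and at least $2-1$ otherwise. Thus $D\Phi\ge1$.

*Subcase 2: $\xi_i>2$ for every $i$.* Level $j$ is then valid and $m_j>2/r_j$. It is not moving and $\beta_j=0$, so $m_j<2$. Take $d=d^{(j)}$. For the seed term we have $8\tau=2/r_j$, so Lemma 3.3 and (3.1) give $DZ=1$. The restoring terms contribute at least $-\ell$, and no other contribution is negative. Thus $D\Phi\ge2\ell-\ell\ge1$. □

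The following lemma connects formal derivatives with the quadratic program.

LEMMA 3.5 Let $\varepsilon_0=\Lambda^{-3}$, and let $(x,p,q)$ be $\varepsilon_0$-stationary for (2.6). Then there is a selection at $x$ such that

$$|\nabla_xQ^{\rm T}d+D\Phi|\le4\Lambda^2\varepsilon_0\qquad\text{whenever }\|d\|_\infty\le1. \tag{3.4}$$

*Proof.* We first show that the upper bounds on $\omega=(p,q)$ are inactive. With $x$ fixed, write

$$Q=\tfrac w2\Pi(\omega)+\bar g^{\rm T}\omega+\text{constant},\qquad\Pi(\omega)=\sum_\nu\big[(p_\nu-q_\nu-u^0_\nu)^2+2p_\nu q_\nu\big],$$

where the superscript $0$ means that all leaves have been replaced by zero. At $\omega=0$ we have $|u_\nu|\le4KR$, and the coefficients of $p$ in $u_\nu$ are at most $2$ in absolute value. Together with (2.5), this gives

$$\|\bar g\|_\infty\le\Lambda R+8wNKR\le9w\Lambda^2R.$$

For scalars $p,q\ge0$ and $u$, expansion shows that

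$$(p-q-u)^2+2pq\ge(p-[u]^+)^2+(q-[-u]^+)^2.$$

Each $\hat z^0_\nu$ therefore differs from the maximum of its arguments by at most $\sqrt\Pi$. By induction $|u^0_\nu|\le2(N-1)\sqrt\Pi$, and hence $\|\omega\|_\infty\le2N\sqrt\Pi$. Stationarity gives $w\Pi+\bar g^{\rm T}\omega=\omega^{\rm T}\nabla_\omega Q\le\varepsilon_0\|\omega\|_1$. It follows that

$$\frac{w\|\omega\|_\infty^2}{4\Lambda^2}\le w\Pi\le20w\Lambda^3R\,\|\omega\|_\infty,$$

so that $\|\omega\|_\infty\le80\Lambda^5R<\Lambda^6R$.

Next we define the numbers $\theta_\nu$. We have $\partial Q/\partial q_\nu=w(q_\nu+u_\nu)$, and we define $F_\nu$ by

$$\partial Q/\partial p_\nu=w(p_\nu-u_\nu)+F_\nu. \tag{3.5}$$

Since the upper bounds are inactive, stationarity gives

$$\big|p_\nu-[u_\nu-F_\nu/w]^+\big|\le\varepsilon_0/w,\qquad\big|q_\nu-[-u_\nu]^+\big|\le\varepsilon_0/w. \tag{3.6}$$

Choose $\theta_\nu\in[0,1]$ so that $w\big([u_\nu]^+-[u_\nu-F_\nu/w]^+\big)=\theta_\nu F_\nu$ and

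$$\theta_\nu=1\ \text{ if }u_\nu>|F_\nu|/w,\qquad\theta_\nu=0\ \text{ if }u_\nu<-|F_\nu|/w. \tag{3.7}$$

These last conditions are automatic when $F_\nu\ne0$, and can be imposed when $F_\nu=0$. From (3.6) and the identity $u+[-u]^+=[u]^+$ we obtain

$$w(u_\nu-p_\nu+q_\nu)=\theta_\nu F_\nu+\zeta_\nu,\qquad|\zeta_\nu|\le2\varepsilon_0. \tag{3.8}$$

Now take any $d$ and any numbers $\pi_\nu$. Consider the direction defined, in the order of the gates, by

$$\dot x=d,\qquad\dot q=0,\qquad\dot p_\nu=\theta_\nu\dot u_\nu+\pi_\nu,$$

where a dot denotes the rate of change along this direction. Writing $\dot z$ for the rate of change of $\hat z$, we have

$$\dot z_\nu=\theta_\nu\dot z'_\nu+(1-\theta_\nu)\dot z''_\nu+\pi_\nu. \tag{3.9}$$

We compute $\dot Q$ once from (3.5) and once by applying the chain rule to (2.6). After cancelling the terms $w(p_\nu-u_\nu)\dot p_\nu$, this gives

$$\nabla_xQ^{\rm T}d+\sum_\nu F_\nu\dot p_\nu=-\sum W\dot Z+\sum_\nu w(u_\nu-p_\nu+q_\nu)\dot u_\nu.$$

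Substitution of (3.8) yields

$$\nabla_xQ^{\rm T}d+\sum_\nu F_\nu\pi_\nu=-\sum W\dot Z+\sum_\nu\zeta_\nu\dot u_\nu. \tag{3.10}$$

If $\pi=0$ and $\|d\|_\infty\le1$, then (3.9) is the recursion for $D$ and $|\dot u_\nu|\le2K$. Thus (3.10) gives (3.4).

It remains to verify that $\theta$ is a selection. Fix a gate $\nu$ in a term of weight $W$ and resolution $\rho$. Take $d=0$, and let $\pi$ be the $\nu$th unit vector. By (3.9), $|\dot z|\le1$ within this term and $\dot z=0$ in all others. Hence (3.10) gives

$$|F_\nu|\le W+4N\varepsilon_0\le2W.$$

By (3.6), each gate of the term therefore satisfies

$$|\hat z_\nu-\max(\hat z'_\nu,\hat z''_\nu)|=|p_\nu-[u_\nu]^+|\le3W/w.$$

The maximum is nonexpansive in the infinity-norm, so $|\hat z-z(x)|\le3NW/w$ at every node of the term. If $z'_\nu(x)-z''_\nu(x)>8NW/w$, it follows that $u_\nu>2W/w$, and (3.7) gives $\theta_\nu=1$. The opposite inequality gives $\theta_\nu=0$ in the same way. Finally, (2.5) shows that $8NW/w\le8\rho/\Lambda^2\le\rho/(4N)$. □

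We now state the main result, which does not depend on Hypothesis 2.2.

THEOREM 3.6 There is a polynomial-time algorithm that maps each instance of LINE to an instance of (QP) and a rational tolerance $\varepsilon>0$ with

$$1/\varepsilon\le\sqrt T\cdot\mathrm{size}^{O(1)},$$

such that an answer to LINE can be computed in polynomial time from any rational $\varepsilon$-critical point.

*Proof.* Algorithm 2.1 succeeds at the $x$-part of every $\varepsilon_0$-stationary point of (2.6). Indeed, if it failed, Lemmas 3.4 and 3.5 would give a feasible direction $d$ with

$$-\Lambda\varepsilon_0\le-\varepsilon_0\|d\|_1\le\nabla_xQ^{\rm T}d\le-1+4\Lambda^2\varepsilon_0,$$

which is impossible because $\varepsilon_0=\Lambda^{-3}$.

We now rescale. Problem (2.6) has at most $3\Lambda$ variables. Its Hessian entries are bounded by $\Lambda^{O(1)}$, and its gradient at the lower corner of the box is bounded by $\Lambda^{O(1)}R$. The sides of the box have lengths between $2R$ and $\Lambda^6R$. Map the box onto the unit cube by translating and scaling each variable, drop the constant term, and divide the objective by $C=\Lambda^{c_0}R^2$. For a suitable absolute integer $c_0$, the result is an instance of (QP) whose data have polynomial length. Set

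$$\varepsilon=\varepsilon_0R/C=\Lambda^{-c_0-3}/R.$$

The stated bound on $1/\varepsilon$ holds because $R\le K\sqrt{2T}$.

Let $\tilde x$ be $\varepsilon$-critical for this instance, and let $s=s^{\rm P}(\tilde x)$. The vector $-(\nabla f(\tilde x)+s)$ is normal to the cube at $\tilde x+s$, and

$$\|\nabla f(\tilde x+s)-\nabla f(\tilde x)-s\|_\infty=\|(H-I)s\|_\infty\le2\varepsilon.$$

Thus $\tilde x+s$ is $2\varepsilon$-stationary for $f$. Undoing the scaling multiplies each partial derivative by a positive factor of at most $C/(2R)$. We obtain an $\varepsilon_0$-stationary point of (2.6), to which we apply Algorithm 2.1. □

THEOREM 3.7 Let $\mathcal L$ denote the input length of (QP). If a randomized algorithm computes $\varepsilon$-critical points in time $\varepsilon^{-a}\mathcal L^{O(1)}$ for some $a>0$, then LINE can be solved in time $T^{a/2}\,\mathrm{size}^{O(1)}$. Consequently, under Hypothesis 2.2 the following hold for every $\delta>0$:

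- (i) no algorithm computes $\varepsilon$-critical points of (QP) in time $\varepsilon^{-2+\delta}\mathcal L^{O(1)}$;
- (ii) for fixed $\sigma\ge2$ and $M\ge1$, no algorithm computes a feasible $x$ and a matrix $0\prec B\preceq MI$ with $\chi(x,B)\le\eta$ in time $\eta^{-1+\delta}\mathcal L^{O(1)}$.

*Proof.* The first assertion and part (i) follow from Theorem 3.6. For part (ii), use $s^{\rm P}(x)/M$ as a trial step in (1.1). Convexity of the penalty term and (1.2) give

$$\chi(x,B)\ge\chi(x,I)/M\ge\|s^{\rm P}(x)\|_2^2/(2M).$$

The choice $\eta=\varepsilon^2/(2M)$ now reduces part (ii) to part (i). □

By (1.2), the iteration counts of the unaccelerated predictor method attain both exponents. Under Hypothesis 2.2, no accelerator whose cost is polynomial in $\mathcal L$ and $\log(1/\varepsilon)$ can improve them. This applies however the matrices $B$ are chosen, and whether or not the method is monotone.

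## 4. Inclusion of a complementarity tolerance

Practical methods test dual feasibility and complementarity separately. We call $x\in[0,1]^n$ an *$(\varepsilon_{\rm D},\varepsilon_{\rm C})$-KKT point* of (QP) if there are $y^{\rm L},y^{\rm U}\ge0$ with

$$\|\nabla f(x)-y^{\rm L}+y^{\rm U}\|_\infty\le\varepsilon_{\rm D},\qquad x^{\rm T}y^{\rm L}+(e-x)^{\rm T}y^{\rm U}\le\varepsilon_{\rm C}.$$

The next lemma is in substance due to Ye (1998). We include a short proof for the cube.

LEMMA 4.1 For $0<\varepsilon_{\rm C}\le1$, a $(0,\varepsilon_{\rm C})$-KKT point of (QP) can be found by solving $O(n^2/\varepsilon_{\rm C})$ Euclidean trust-region subproblems.

*Proof.* Let $\mu=\varepsilon_{\rm C}/(3n)$ and $\psi(x)=-\sum_i\log\big(x_i(1-x_i)\big)$, and start at $x=e/2$. At an interior point $x$, put $X=\operatorname{diag}(\min(x_i,1-x_i))$. Let $d$ be a global minimizer of

$$f(x+Xd)+\mu\nabla\psi(x)^{\rm T}Xd\qquad\text{subject to }\|d\|_2\le1/6,$$

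and set $x^+=x+Xd$. By the characterization of trust-region solutions (Conn *et al.*, 2000, Section 7.2), there is a multiplier $\upsilon\ge0$, which vanishes unless $\|d\|_2=1/6$, such that

$$X\big(\nabla f(x^+)+\mu\nabla\psi(x)\big)=-\upsilon d,\qquad XHX+\upsilon I\succeq0. \tag{4.1}$$

The subproblem objective therefore decreases by at least $\upsilon\|d\|_2^2/2$. Since $t-\log(1+t)\le t^2$ for $|t|\le1/2$, the error in linearizing $\psi$ is at most $2\|d\|_2^2$. Hence $f+\mu\psi$ decreases by at least $\mu/36$ whenever $\upsilon\ge6\mu$. The starting point minimizes $\psi$, so this happens at most $108n/\mu$ times.

When $\upsilon<6\mu$, equation (4.1) gives

$$-\frac{2\mu}{1-x_i}\le\partial_if(x^+)\le\frac{2\mu}{x_i}.$$

Take $y^{\rm L}=[\nabla f(x^+)]^+$ and $y^{\rm U}=[-\nabla f(x^+)]^+$. The step enlarges each slack by a factor of at most $7/6$, so the complementarity error at $x^+$ is at most $7n\mu/3\le\varepsilon_{\rm C}$. □

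THEOREM 4.2 Fix $\kappa>0$, let $\vartheta=\min(2,\kappa)$, and consider tolerances $0<\varepsilon\le1$.

- (i) An $(\varepsilon,\varepsilon^\kappa)$-KKT point of (QP) can be found by solving $O(n^2\varepsilon^{-\vartheta})$ predictor or Euclidean trust-region subproblems.
- (ii) Under Hypothesis 2.2, there is no $\delta>0$ for which an algorithm finds such points in time $\varepsilon^{-\vartheta+\delta}\mathcal L^{O(1)}$.

*Proof.* For $\kappa\le2$, part (i) follows from Lemma 4.1. For $\kappa>2$, take predictor steps until an $(\varepsilon/2)$-critical point is reached, and then take one more. As in the proof of Theorem 3.6, the result is $\varepsilon$-stationary, and it is therefore an $(\varepsilon,0)$-KKT point.

For part (ii), put $\bar\varepsilon=\varepsilon^{\vartheta/2}$. Any $(\varepsilon,\varepsilon^\kappa)$-KKT point $x$ is also an $(\bar\varepsilon,\bar\varepsilon^2)$-KKT point. If $\partial_if(x)\ge0$, then

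$$|s^{\rm P}_i(x)|=\min\big(x_i,\partial_if(x)\big)\le\min(x_i,y_i^{\rm L})+\bar\varepsilon\le\sqrt{x_iy^{\rm L}_i}+\bar\varepsilon\le2\bar\varepsilon,$$

and the other sign is symmetric. An algorithm of the stated kind would thus compute $2\bar\varepsilon$-critical points in time $\bar\varepsilon^{-2+2\delta/\vartheta}\mathcal L^{O(1)}$, contrary to Theorem 3.7. □

Under Hypothesis 2.2, the choice $\kappa=1$ shows that the exponent 1 in Ye's approximation scheme is optimal. The theorem also explains why tractable second-order methods for bounds relax complementarity. Under the same hypothesis, a method that reaches dual accuracy $\varepsilon$ in time $\varepsilon^{-3/2}\mathcal L^{O(1)}$ cannot guarantee complementarity $\varepsilon^\kappa$ for any $\kappa>3/2$, even when the Hessian is constant.

## 5. Conclusions and future work

We have reduced a verifiable computation of $T$ steps to a box-constrained quadratic program with tolerance about $T^{-1/2}$. If such computations admit no polynomial shortcut, then the convex predictor step already has the best worst-case exponent for its own criticality measure. The benefits of an accelerator must then come from local regularity, special structure or a weaker stopping test.

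The closest work is that of Fearnley *et al.* (2024). We have taken from it the complementarity gadget for a gate, and the idea that the residuals at a KKT point carry derivatives backwards through a circuit. Their theorem covers all of CLS, whereas we start from the more special problem LINE. However, their gate weights decrease exponentially with depth and their hard function is laid out on a fine planar grid, so their reduction loses too much accuracy to identify an exponent.

Two features of our construction avoid these losses. Circuits built from maxima and negations do not amplify derivatives or errors, so every gate can have the same polynomial weight. In addition, the registers of amplitude $2^{j/2}$ fit $T$ units of progress into a box of width about $\sqrt T$. The use of logarithmically many checkpoints recalls Bennett (1989).

Verifiable lines were embedded in continuous local search by Hubáček & Yogev (2020). Carmon *et al.* (2020) prove tight oracle lower bounds for unconstrained smooth functions whose dimension grows polynomially with $1/\varepsilon$. Recent studies address KKT points of quadratic programs with polynomially bounded coefficients (Deligkas *et al.*, 2026) and second-order stationarity under constraints (Kontogiannis *et al.*, 2026). We know of no earlier lower bound that matches the exponent of gradient projection, or of Ye's method, on explicitly given quadratic programs.

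It remains open whether Hypothesis 2.2 can be replaced by the corresponding hypothesis for a CLS-complete line problem, in which several lines may coexist. It would also be useful to know which restrictions on the inertia or sparsity of $H$ allow an accelerator to lower the exponent.
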